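# A TEST FOR APPROXIMATE FACTOR STRUCTURE AND ITS MAXIMIN POWER ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test with standard normal critical values for the hypothesis that the errors of a large unbalanced panel regression have an unknown covariance matrix with bounded eigenvalues. There are $n$ assets and $T=n^{\gamma+o(1)}$ dates, with $0<\gamma<1$. Regressors and missingness are exogenous. The errors are linear and nondegenerate, have eight moments, and are independent across short blocks of dates. The test detects omitted factors whose eigenvalue is of larger order than $\sqrt{n/T}$, unless their loadings concentrate on short-lived assets. At the order $\sqrt{n/T}$, for one factor with independent random loadings and when $2/(1-\gamma)$ is not an integer, we find the exact maximin power over all tests, and our test comes arbitrarily close to it. That power depends on a log-determinant of the observation pattern with its first $\lfloor 2/(1-\gamma)\rfloor$ Taylor terms removed. Those terms are the cost of unknown cross-sectional dependence. With common regressors, the results extend to testing the number of strong latent factors.

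*JEL Classification:* C12, C23, C38, C58, G12.

*Keywords:* large panel, approximate factor model, weak factor, missing data, power envelope.

## 1 Introduction

Arbitrage pricing requires that the risk left over by the factors be diversifiable (Ross (1976)). In the formulation of Chamberlain and Rothschild (1983), the covariance matrix of the errors has bounded eigenvalues and is otherwise unrestricted. Anyone who proposes a set of factors for individual stocks would like to test this hypothesis. The data make that hard: stocks far outnumber dates, they enter and leave the sample, and the errors are seen only through regression residuals.

Gagliardini, Ossola and Scaillet (2019, GOS) give a consistent selection rule for this setting, which compares the largest residual eigenvalue with a penalty. They leave two questions open. First, the rule has no significance level. GOS see no hope for a test like that of Onatski (2009), because the sample spectrum degenerates when $T/n\to0$. Second, the rule misses an omitted factor whose eigenvalue is of order $n/T$ or smaller, although any diverging eigenvalue violates the hypothesis. How much of that range can be detected, and with what power?

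One strand of the literature estimates the number of factors consistently (Bai and Ng (2002), Ahn and Horenstein (2013)). A second develops tests. Onatski (2009) uses the Tracy-Widom law in balanced panels. Pesaran (2015) uses the average pairwise correlation, which has little power when loadings average to zero. Fortin, Gagliardini and Scaillet (2023) test the number of factors for fixed $T$, with critical values that use known independent groups of assets.

A third strand studies optimal detection of a weak factor when $n$ and $T$ are comparable. Onatski, Moreira and Hallin (2013) obtain the power envelope for spherical errors, and Banerjee and Ma (2018) expand the likelihood ratio in signed cycles. Dobriban (2017) allows a general but given error spectrum. Hansen, Ploberger and Tong (2026) treat dense departures from a given covariance matrix. Li, Pan, Yin and Zhou (2026) develop covariance tests for data missing at random. In the Chamberlain-Rothschild hypothesis, the whole covariance matrix is instead a nuisance parameter.

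We answer both questions when $\log T/\log n\to\gamma\in(0,1)$. Let $K=\lfloor2/(1-\gamma)\rfloor$. We multiply cross-sectional inner products of residuals around cycles of $k$ blocks of dates, add the products, and self-normalize. For every $k>K$, the result is asymptotically standard normal under the null. No covariance matrix is estimated and no asset is trimmed.

We then consider one omitted factor with independent random loadings and eigenvalue $\omega\sqrt{n/T}$, in units of the bound on the error eigenvalues. If $2/(1-\gamma)$ is not an integer, the best power that a test of level $\alpha$ can guarantee is
$$\Phi\big(\sigma(\omega)-z_\alpha\big),\qquad \sigma^2(\omega)=\sum_{k>K}\frac{\omega^{2k}\tau_k}{2k}.\tag{1}$$
Here $z_\alpha=\Phi^{-1}(1-\alpha)$, $\tau_k=\lim\operatorname{tr}W^k$, and $nT\,W_{t,s}$ is the number of assets observed at both $t$ and $s$. Our test approaches (1) as longer cycles are included.

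These results need exogenous regressors and missingness, a positive fraction of usable observations, and nondegenerate linear errors with eight moments that are independent across blocks of dates. In particular, we restrict serial dependence more than the high-level assumptions of GOS do.

We borrow several ideas. Kong and Valiant (2017) use cycles to estimate traces of powers of a covariance matrix. Moment matching in lower bounds is classical (Lepski, Nemirovski and Spokoiny (1999)), and we condition second moments as in Perry, Wein, Bandeira and Moitra (2018). The point where the series in (1) diverges is the analogue of the threshold of Baik, Ben Arous and Péché (2005), in the form found for inhomogeneous noise by Guionnet, Ko, Krzakala and Zdeborová (2022). The values of $\gamma$ at which $K$ jumps are the Wishart phase transitions of Chételat and Wells (2019). To our knowledge, the pivotal test and formula (1) are new.

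Section 2 sets up the model. Section 3 gives the test and Section 4 the envelope. Section 5 turns to the number of factors, and Section 6 to computation. Appendix 1 states the regularity conditions and Appendix 2 contains all proofs.

## 2 Panel model of asset returns

We use the regression form of the conditional factor model in GOS,
$$R_{i,t}=x_{i,t}'\beta_i+\varepsilon_{i,t},\qquad i\le n,\ t\le T,$$
where $x_{i,t}$ has fixed dimension $d$. The indicator $I_{i,t}$ equals one if the return is observed and zero otherwise. We condition on regressors and indicators and treat them as nonrandom. All quantities may depend on $n$. We write $\mu_1(\cdot)$ for the largest eigenvalue, $|\cdot|$ for the Euclidean norm, and $M$ for a fixed large constant.

**Assumption 1.** *We have $\log T/\log n\to\gamma\in(0,1)$. The dates form $J$ consecutive blocks of length $b=n^{o(1)}$, so that $T=Jb$.*

With $K=\lfloor2/(1-\gamma)\rfloor\ge2$, every integer $k>K$ satisfies
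$$n(T/n)^{k/2}\le n^{-c}\tag{2}$$
for some $c>0$ and all large $n$. The rival models are
$$\mathcal M_1:\ \varepsilon_{i,t}=u_{i,t},\qquad\qquad \mathcal M_2:\ \varepsilon_{i,t}=\theta_i'h_t+u_{i,t}.$$
The $u_{i,t}$ have unknown, time-varying covariances with bounded eigenvalues (Assumption A.1). The vector $h_t$ holds a fixed number $m$ of standardized omitted factors (Assumption A.3). Their strength is $\ell=\sum_i|\theta_i|^2$, which is of order $n$ for strong factors.

## 3 Test statistic

We run least squares separately for each asset and each block, using the observed dates, and set the missing residuals to zero. This multiplies the $b$ errors of asset $i$ in block $j$ by an orthogonal projection $\Pi_{i,j}$, which is well defined even when the regressors are collinear. Let $\Pi_i$ be the $T\times T$ block-diagonal matrix with blocks $\Pi_{i,j}$. Let $E_j$ be the $n\times b$ matrix of residuals in block $j$, and put $A_j=E_jE_j'$.

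A *$k$-cycle* $C=(j_1,\dots,j_k)$ is a list of $k$ distinct blocks, up to rotation and reversal. Its edges are the pairs of cyclically adjacent blocks. Define
$$\chi_C=\operatorname{tr}(A_{j_1}\cdots A_{j_k}),\qquad S_k=\sum_C\chi_C,\qquad V_k=\sum_C\chi_C^2,\qquad Z_k=\frac{S_k}{\sqrt{V_k}},\tag{3}$$
where the sums run over all $k$-cycles and $0/0=0$. Fix an integer $\bar k>K$.

**Proposition 1.** *Let Assumptions 1, A.1 and A.2 hold.*

*(a) Under $\mathcal M_1$, $(Z_{K+1},\dots,Z_{\bar k})\Rightarrow N(0,\mathrm{Id})$.*

*(b) Under $\mathcal M_2$ with nonrandom loadings and Assumption A.3, suppose that $\ell\sqrt{T/n}\to\infty$ and $\sum_i|\theta_i|^2\operatorname{tr}\Pi_i\ge T\ell/M$. Then $Z_k\to\infty$ in probability for every fixed $k>K$.*

The last condition in (b) says that the loadings do not concentrate on short-lived assets.

To see why long cycles work, take a balanced panel with error covariance $\Sigma$. The mean of $S_k$ is of order $T^k\operatorname{tr}\Sigma^k$, and its standard deviation is of order $(nT)^{k/2}$. The $n$ bounded eigenvalues shift $Z_k$ by $O(n(T/n)^{k/2})$, which vanishes by (2). A single eigenvalue $\ell$ shifts it by a multiple of $(\ell\sqrt{T/n})^k$. The small ratio $T/n$ is therefore what removes the nuisance parameter.

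For loadings of order $T^{-c}$, the rule of GOS detects a factor when $c<1/2$ and misses it when $c>1/2$. Part (b) covers every $c<(1+1/\gamma)/4$. Such a gain requires some restriction on serial dependence. Indeed, take white noise $u_{i,t}$, one factor with path $h$, and independent $N(0,1/T)$ loadings. Given $h$, the assets are independent, and their serial covariance $\mathrm{Id}+hh'/T$ has bounded eigenvalues.

## 4 Power envelope

The local alternative $\mathcal M_2[\omega]$, for fixed $\omega>0$, is model $\mathcal M_2$ with $m=1$ and
$$\theta_i=\omega^{1/2}(nT)^{-1/4}\vartheta_i.$$
The $\vartheta_i$ are independent of each other and of $(h,u)$, with $\mathbb E\vartheta_i^2=1$ and $|\vartheta_i|\le M$. Thus $\ell\sim\omega\sqrt{n/T}$. Let $B$ be the $n\times T$ matrix with entries $I_{i,t}/\sqrt{nT}$, and let $W=B'B$.

**Assumption 2.** *We have $b\to\infty$, and $\operatorname{tr}W^k\to\tau_k$ for every $k\ge1$.*

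Since $\operatorname{tr}W\le1$, these limits exist along a subsequence for any observation pattern. Also $\mu_1(W)^k\le\operatorname{tr}W^k\le\mu_1(W)^{k-1}$. Hence $\mu_1(W)$ has a limit $\bar\mu$, and the series in (1) is finite if and only if $\omega^2\bar\mu<1$. Put
$$\delta_k(\omega)=\omega^k\sqrt{\tau_k/(2k)}.$$
Let $\underline v$ and $\bar v$ be the lower and upper bounds on the error eigenvalues in Assumption A.1.

**Proposition 2.** *Under Assumptions 1, 2, A.1–A.3 and $\mathcal M_2[\omega]$, there are constants $\delta_{k,n}$ such that $(Z_k-\delta_{k,n})_{K<k\le\bar k}\Rightarrow N(0,\mathrm{Id})$ and*
$$\delta_k(\omega/\bar v)-o(1)\le\delta_{k,n}\le\delta_k(\omega/\underline v)+o(1).$$

This suggests rejecting $\mathcal M_1$ when
$$\sum_{K<k\le\bar k}\delta_k(\omega)Z_k>z_\alpha\,\sigma_{\bar k}(\omega),\qquad \sigma^2_{\bar k}(\omega)=\sum_{K<k\le\bar k}\delta_k(\omega)^2.\tag{4}$$
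In practice, $\operatorname{tr}W^k$ replaces $\tau_k$.

We now normalize the bound on the error eigenvalues. Let $\mathcal U_n$ be the class of all error laws in Assumption A.1 with $\bar v\le1+1/\log n$. Let $\mathcal G_n\subset\mathcal U_n$ contain the laws under which the vectors $u_t$ are i.i.d. $N(0,\Sigma)$, with $\mathrm{Id}\le\Sigma\le(1+1/\log n)\mathrm{Id}$.

**Proposition 3.** *Let Assumptions 1, 2 and A.2 hold, and let $\alpha\in(0,1)$.*

*(a) Suppose that $2/(1-\gamma)$ is not an integer and that the $h_t$ are i.i.d. $N(0,1)$, independent of $u$. Every sequence of tests $\phi_n$ with $\limsup_n\sup_{\mathcal G_n}\mathbb E[\phi_n\mid\mathcal M_1]\le\alpha$ satisfies*
$$\limsup_n\ \inf_{\mathcal G_n}\ \mathbb E\big[\phi_n\mid\mathcal M_2[\omega]\big]\le\Phi\big(\sigma(\omega)-z_\alpha\big).$$

*(b) The size of test (4) tends to $\alpha$, uniformly over the error laws in Assumption A.1. For any factor law in Assumption A.3, its minimum power over $\mathcal U_n$ against $\mathcal M_2[\omega]$ tends to $\Phi(\sigma_{\bar k}(\omega)-z_\alpha)$. This limit increases to $\Phi(\sigma(\omega)-z_\alpha)$ as $\bar k\to\infty$.*

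Under the conditions of (a), formula (1) is therefore the maximin power for every class of errors between $\mathcal G_n$ and $\mathcal U_n$. Part (a) applies to all tests, including those that know the $\beta_i$. At and above $\omega=\bar\mu^{-1/2}$, the envelope equals one.

Below that point, the full series $\sum_{k\ge1}\delta_k(\omega)^2$ is the limit of $-\frac12\log\det(\mathrm{Id}-\omega^2W)$. For a balanced panel, it equals $-\frac12\log(1-\omega^2)$, the expression that Onatski, Moreira and Hallin (2013) found for known covariance. Proposition 3 says that unknown covariance deletes exactly the first $K$ terms. The proof shows that a small change in $\Sigma$ can imitate the factor in all $K$ of those directions at once.

As an unbalanced example, let the entry dates be evenly spread over the sample, with no exit. The limiting kernel of $W$ is $\min(s,t)$ on $[0,1]^2$. The full series is then $-\frac12\log\cos\omega$, and the envelope reaches one at $\omega=\pi/2$.

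## 5 Testing the number of factors

In this section, the regressors are common: $x_{i,t}=x_t$. This covers time-invariant and scaled factor models. The null hypothesis is
$$\mathcal M_1(r):\quad\varepsilon_{i,t}=\psi_i'g_t+u_{i,t},$$
with $r$ strong latent factors $g_t$. We condition on the $g_t$ and on the loadings $\psi_i$.

Split each block into $b^-$ pilot dates and $b^+$ main dates. Let $D_j$ be the diagonal matrix that selects the assets observed throughout block $j$. For these assets, compute the residuals on $x_t$ separately in the two parts. Collect them in $n\times b^\pm$ matrices $Y_j^\pm$, with zero rows for the other assets.

Let $\hat Q_j$ project orthogonally to the $r$ leading right singular vectors of $Y_j^{-\prime}Y_j^+$. Define $Z_k(r)$ by (3), with $E_j=Y_j^+\hat Q_j$.

**Proposition 4.** *Let the regressors be common, and let Assumptions 1, A.1 and A.4 hold.*

*(a) Under $\mathcal M_1(r)$, $(Z_k(r))_{K<k\le\bar k}\Rightarrow N(0,\mathrm{Id})$.*

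*(b) Add the factor of $\mathcal M_2[\omega]$ to $\mathcal M_1(r)$, with $\mathbb E\vartheta_i=0$. Suppose that Assumptions 2 and A.3 hold, that $b^-/b\to0$, and that each asset is observed in at most $M$ spells. Then Proposition 2 holds for $Z_k(r)$.*

*(c) Let $\mathcal M_1(r')$ hold with $r'>r$. Suppose that one set of assets is observed throughout at least $J/M$ blocks, and that its selection matrix satisfies Assumption A.4(ii). Then $Z_k(r)\to\infty$ in probability for every fixed $k>K$.*

The bound in Proposition 3(a) still applies when a known term $\psi_i'g_t$ is added under both hypotheses. In the setting of (b), estimating the strong factors therefore costs no asymptotic power.

## 6 Implementation

The color-coding device of Alon, Yuster and Zwick (1995) avoids enumerating cycles. Give each block one of $q\ge\bar k$ colors, independently and uniformly at random. In (3), keep only the cycles whose blocks have distinct colors.

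Let $G_{a,a'}$ collect the matrices $E_j'E_{j'}$ with $j$ of color $a$ and $j'$ of color $a'$. Then $2kS_k$ is the sum of $\operatorname{tr}(G_{a_1,a_2}\cdots G_{a_k,a_1})$ over lists of distinct colors. The same formula gives $2kV_k$ when each $E_j'E_{j'}$ is replaced by its Kronecker square. For fixed $q$, the cost is $O(nT^2+T^3b^3)$.

Propositions 1, 2 and 4 remain valid, with $\delta_{k,n}$ multiplied by $\sqrt{p_k}$, where $p_k=\prod_{a=1}^{k-1}(1-a/q)$ (Section A.2.11). The loss is small for large $q$.

The monthly sample of GOS has $n=10{,}442$ and $T=546$. This gives $\log T/\log n\approx0.68$ and $K=6$. The local scale $(nT)^{-1/2}$ is about $0.04\%$ of the error variance, while their penalties exceed $1\%$. These figures are orders of magnitude only, and we do not study finite-sample accuracy.

## Appendix 1 Regularity conditions

We take $M\ge105$, so that Gaussian variables meet the moment bounds.

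**Assumption A.1.** *The $n\times b$ error matrix of block $j$ satisfies $\operatorname{vec}U_j=\Xi_jz_j$, with $\Xi_j$ nonrandom. All entries of $z_1,\dots,z_J$ are independent, with mean zero, variance one and eighth moment at most $M$. The eigenvalues of every $\Xi_j\Xi_j'$ lie in $[\underline v,\bar v]\subset[1/M,M]$.*

**Assumption A.2.** *$\sum_i\operatorname{tr}\Pi_i\ge nT/M$.*

**Assumption A.3.** *The $h_t$ are independent of each other and of $u$, with $\mathbb Eh_t=0$, $\mathbb Eh_th_t'=\mathrm{Id}$ and $\mathbb E|h_t|^8\le M$.*

**Assumption A.4.** *Let $\Psi$ have rows $\psi_i'$, and let $G_j^\pm$ be the residual matrices of $g_t$ on $x_t$ in the two parts of block $j$. Uniformly in $j$:*

*(i) the pilot errors and the main errors of block $j$ are independent;*

*(ii) $|\psi_i|\le M$ and $\Psi'D_j\Psi/n\ge\mathrm{Id}/M$;*

*(iii) $G_j^\pm$ has full column rank, with singular values between $n^{-o(1)}$ and $n^{o(1)}$.*

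*Moreover, (iv) $(b^+-d-r)\sum_j\operatorname{tr}D_j\ge nT/M$.*

Assumption A.1 leaves the pattern of cross-sectional correlation free and lets it change at every date. It also allows serial dependence within blocks. It does not cover feedback from past errors to later volatility or to exit.

When $b\to\infty$, Assumption A.2 only asks that a positive fraction of the returns be observed. The regressors need not be bounded or well conditioned. Assumption A.4 is used only in Section 5, and it requires the latent factors to be strong in each block.

## Appendix 2 Proofs

We write $a\lessapprox a'$ for $a\le n^{o(1)}a'$, uniformly over blocks and cycles. Fixed powers of $b$ are absorbed by this notation. The constant $c>0$ may change from line to line. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$, and $\|\cdot\|_q$ is the $L^q$ norm. Five general facts are used below.

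**(i) Hoeffding decomposition.** For independent blocks, $\chi_C=\sum_{\mathcal B\subset C}\chi_{C,\mathcal B}$, where
$$\chi_{C,\mathcal B}=\sum_{\mathcal B'\subset\mathcal B}(-1)^{|\mathcal B\setminus\mathcal B'|}\,\mathbb E[\chi_C\mid\mathcal B'].$$
Integrating out any block of $\mathcal B$ annihilates $\chi_{C,\mathcal B}$, so components with different $\mathcal B$ are orthogonal. Also $\|\chi_{C,\mathcal B}\|_q\le2^k\|\mathbb E[\chi_C\mid\mathcal B]\|_q$. We write $\chi_C^\circ=\chi_{C,C}$ and $S_k^\circ=\sum_C\chi_C^\circ$.

**(ii) Fourth moment theorem** (de Jong (1990); Döbler and Peccati (2017), Theorem 1.7). Consider finitely many completely degenerate, not necessarily symmetric, U-statistics of distinct fixed orders in independent random elements, each with variance one. Suppose that each fourth moment tends to 3. Suppose also that the total variance of the components involving any one element tends to zero, uniformly over elements. Then the statistics converge jointly to independent standard normals.

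**(iii) Hölder inequality for products.** Take independent groups of random vectors, each vector satisfying $\|a'x\|_q\le|a|$ for all $a$, where $q\ge2$. Consider a product of factors $|Qx|$ or $|x'Qy|$, where each factor has its own nonrandom $Q$, and $x,y$ lie in different groups. If each group enters at most $q$ factors, the expectation of the product is at most $\prod\|Q\|_F$.

To see this, integrate one group at a time with Hölder's inequality. The conditional $L^q$ norm of $x'Qy$ is at most $|Qy|$. That of $|Qx|$ is at most $\|Q\|_F$, by Minkowski's inequality.

**(iv) Wick products** (see Janson (1997)). Let $P$ be a standard Gaussian measure with density $\varphi$, and let $\mathrm{He}_\zeta=(-\partial)^\zeta\varphi/\varphi$. These polynomials are orthogonal, with squared norm $\zeta!$. Those with $|\zeta|=p$ span the $p$th chaos. The Wick product is defined by $\mathrm{He}_\zeta\diamond\mathrm{He}_{\zeta'}=\mathrm{He}_{\zeta+\zeta'}$. For $f,f'$ in chaoses $p,p'$, it is the top chaos component of $ff'$, and
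$$\|f\diamond f'\|_2\le2^{(p+p')/2}\|f\|_2\|f'\|_2.\tag{5}$$

If $a,\tilde a$ are independent with law $\pi$, the convolution $P*\pi$ has $P$-density $L(y)=\mathbb E\,e^{a'y-|a|^2/2}$. Its Hermite coefficients are $\mathbb E[a^\zeta]/\zeta!$, and $\|L\|_2^2=\mathbb Ee^{a'\tilde a}$. Suppose that $L\in L^2(P)$ and that $f$ is a polynomial. Since convolution commutes with differentiation, $(fP)*\pi=(f\diamond L)P$ whenever the chaos series of $f\diamond L$ converges in $L^2(P)$. In that case, $\|f\diamond L\|_1\le\|f\|_1$.

**(v) Random signs.** If $\xi$ is a vector of independent symmetric signs and $0\le Q<\mathrm{Id}$, then $\mathbb Ee^{\xi'Q\xi/2}\le\det(\mathrm{Id}-Q)^{-1/2}$. This follows from Gaussian linearization and $\cosh x\le e^{x^2/2}$. An $n\times Kn$ matrix of such signs has norm $O(\sqrt n)$ with probability tending to one (Vershynin (2018), Theorem 4.4.5).

### A.2.1 Proof of Proposition 1

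For $\ell\ge1$, we say that $E_1,\dots,E_J$ satisfy condition $\mathbf C(\ell)$ if they are independent and every column $e$ of $E_j$ obeys
$$\|a'e\|_8^2\lessapprox a'(\mathrm{Id}+\Lambda_j)a\quad\text{for all }a,$$
for nonrandom $\Lambda_j\ge0$ with $\operatorname{tr}\Lambda_j\le\ell$. The columns need not be centered.

By Rosenthal's inequality, $\mathbf C(1)$ holds under $\mathcal M_1$. Under $\mathcal M_2$, the factor part of a column is a sum of $bm$ terms. Each is a component of some $h_t$ times a nonrandom vector $v$ with $|v|^2\le\ell$. Hence $\mathbf C(\ell)$ holds, with $\Lambda_j$ the average of the $b^2m$ matrices $vv'$.

Put
$$\bar A=\sum_j\mathbb EA_j,\qquad s_k^2=\mathbb EV_k,\qquad\bar\omega=\max\big(1,\ell\sqrt{T/n}\big).$$

**Lemma 1.** *Let Assumption 1 and $\mathbf C(\ell)$ hold, and let $k>K$.*

*(i) We have*
$$S_k=\frac{\operatorname{tr}\bar A^k}{2k}+S_k^\circ+O_p\big(n^{-c}\bar\omega^k(nT)^{k/2}\big),$$
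*with $\|S_k^\circ\|_2=O(s_k)$ and $s_k\lessapprox(nT)^{k/2}(1+\bar\omega/\sqrt T)^k$.*

*(ii) If $\bar\omega\lessapprox1$ and $s_k^2\ge c(nT)^k$ for $K<k\le\bar k$, then $V_k/s_k^2\to1$ in probability and $(S_k^\circ/s_k)_k\Rightarrow N(0,\mathrm{Id})$.*

Let $\Gamma\ge0$ be the $n\times n$ matrix with entries $\operatorname{tr}(\Pi_i\Pi_{i'})$.

**Lemma 2.** *Under $\mathcal M_1$ and Assumptions 1, A.1 and A.2, for $k\ge3$,*
$$\underline v^{2k}\operatorname{tr}\Gamma^k-o((nT)^k)\le2k\,s_k^2\le\bar v^{2k}\operatorname{tr}\Gamma^k+o((nT)^k),$$
*and $M^{-2k}\le\operatorname{tr}\Gamma^k/(nT)^k\le1$.*

**Lemma 3.** *Let Assumption 1 hold, and let the pairs $(E_j,E_j^0)$ be independent across $j$. Suppose that both families satisfy $\mathbf C(\ell)$ with $\bar\omega\lessapprox1$. Suppose also that every column $w$ of $E_j-E_j^0$ obeys $\|a'w\|_4^2\lessapprox a'\Delta_ja$, for nonrandom $\Delta_j\ge0$. A superscript $0$ marks quantities computed from the $E_j^0$.*

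*(i) If $\operatorname{tr}\Delta_j\le\ell$, then $s_k-s_k^0=o((nT)^{k/2})$.*

*(ii) If $\operatorname{tr}\Delta_j\le1$, then also $\|\bar A-\bar A^0\|_F=o(\sqrt{nT})$.*

**a)** Under $\mathcal M_1$, $\|\bar A\|\lessapprox T$. By (2),
$$\operatorname{tr}\bar A^k\le n\|\bar A\|^k=o((nT)^{k/2}).\tag{6}$$
Lemmas 1 and 2 give the result.

**b)** Let $E_j^0$ be the residuals of $u$ alone, and let $\Theta_a=\operatorname{diag}(\theta_{1,a},\dots,\theta_{n,a})$. Assumption A.3 gives
$$\bar A=\bar A^0+\sum_{a\le m}\Theta_a\Gamma\Theta_a.\tag{7}$$
For some $a$, we have $\sum_i\theta_{i,a}^2\operatorname{tr}\Pi_i\ge T\ell/(mM)$. The Rayleigh quotient at the vector $(\theta_{i,a})_i$ yields
$$\mu_1(\bar A)\ge\frac1\ell\Big\|\sum_i\theta_{i,a}^2\Pi_i\Big\|_F^2\ge\frac1{T\ell}\Big(\sum_i\theta_{i,a}^2\operatorname{tr}\Pi_i\Big)^2\ge cT\ell.$$
Hence $\operatorname{tr}\bar A^k\ge c\,\bar\omega^k(nT)^{k/2}$, where $\bar\omega\to\infty$.

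Both $S_k^\circ$ and $\sqrt{V_k}$ are $O_p(s_k)$, so it remains to show that $s_k=o(\bar\omega^k(nT)^{k/2})$. Passing to subsequences, either $\bar\omega\ge n^c$ or $\bar\omega\lessapprox1$. In the first case, use the last bound in Lemma 1(i). In the second, Lemmas 2 and 3(i), with $\Delta_j=\Lambda_j$, give $s_k=O((nT)^{k/2})$. ∎

### A.2.2 Proof of Proposition 2

Condition on the loadings. Then $\mathbf C(\ell)$ holds with $\bar\omega=O(1)$, and $s_k/s_k^0\to1$ by Lemmas 2 and 3(i).

The matrix $\Pi_i$ equals $\operatorname{diag}(I_{i,t})_t$ minus a projection of rank at most $dJ$. Thus every entry of $\Gamma-nT\,BB'$ is at most $2dJ$ in absolute value, and
$$\|\Gamma/(nT)-BB'\|_F\le2d/b\to0.\tag{8}$$

Let $D_\vartheta=\operatorname{diag}(\vartheta_i)$. The nonzero eigenvalues of $D_\vartheta BB'D_\vartheta$ are those of $B'D_\vartheta^2B$. Each row of $B$ has squared norm at most $1/n$, so
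$$\mathbb E\|B'D_\vartheta^2B-W\|_F^2\le M^4/n.$$
Combine this with (6)–(8) and the triangle inequality for $\|\cdot\|_{(k)}$. Outside a set of loadings of vanishing probability,
$$\operatorname{tr}\bar A^k=(nT)^{k/2}\big(\omega^k\tau_k+o(1)\big).$$
Lemma 1 gives the normal limit, with $\delta_{k,n}=(nT)^{k/2}\omega^k\tau_k/(2k\,s_k^0)$. Lemma 2 and (8) give the bounds on $\delta_{k,n}$. ∎

### A.2.3 Proof of Proposition 3

**a)** We may assume that $\omega^2\bar\mu<1$ and that $\beta_i=0$ is known. Let $P$ be the standard Gaussian law on the observed cells. Let $\pi_x$ be the law, on those cells, of
$$x^{1/2}(nT)^{-1/4}\xi_ih_t,$$
where the $\xi_i$ are independent signs and the $h_t$ are independent $N(0,1)$. Let $L(x)$ be the $P$-density of $P*\pi_x$. By (iv), its formal chaos expansion is $\sum_rx^rH_r$, where
$$H_r=(nT)^{-r/2}\sum_{|\zeta|=2r}c_\zeta\frac{\mathrm{He}_\zeta}{\zeta!},\qquad c_\zeta=\mathbb E\prod_{i,t}(\xi_ih_t)^{\zeta_{i,t}}.\tag{9}$$
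Define $X_k$, in the chaos $2k$, by the formal identity $\sum_rx^rH_r=\exp^\diamond(\sum_{k\ge1}x^kX_k)$.

Let $\pi^*$ be the law of the factor term under $\mathcal M_2[\omega]$, and let $L^*$ be the $P$-density of $P*\pi^*$. Let $N_1,N_2,\dots$ be independent, with $N_k\sim N(0,\tau_k/(2k))$.

**Lemma 4.** *Under $P$, any finite family of Wick monomials in the $X_k$ converges jointly in law, with second moments, to the same Wick monomials in the $N_k$.*

**Lemma 5.** *(i) For $x\le x_0=\frac12\sqrt{T/n}$, we have $\|L(x)\|_2^2=\sum_rx^{2r}\|H_r\|_2^2\le2$.*

*(ii) We have $\lim_{\bar r\to\infty}\limsup_n\|L^*-\sum_{r\le\bar r}\omega^rH_r\|_1=0$.*

Put $X=\sum_{k\le K}\omega^kX_k$ and $f_u=\sum_{r\le\bar r}u^rX^{\diamond r}/r!$. The next lemma says that a change of error covariance reproduces the effect of the factor on $X_1,\dots,X_K$.

**Lemma 6.** *There are laws $\nu_0,\nu_1$ such that $P*\nu_0$ and $P*\nu_1$ are within $o(1)$ in total variation of mixtures over $\mathcal G_n$, and*
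$$\lim_{\bar r\to\infty}\limsup_n\big\|P*\nu_1-(f_1P)*\nu_0\big\|_{TV}=0.$$

Let $\bar\phi(y)=\int\phi_n(y+a)\,\nu_0(da)\in[0,1]$. The minimum power over $\mathcal G_n$ is at most the power at $P*\nu_0*\pi^*$ plus $o(1)$, that is, $\mathbb E_P[\bar\phi L^*]+o(1)$. By the size constraint and Lemma 6, $\mathbb E_P[\bar\phi f_1]$ is at most $\alpha$ in the limit $n\to\infty$ followed by $\bar r\to\infty$. For every $\kappa>0$,
$$\mathbb E_P[\bar\phi L^*]\le\kappa\,\mathbb E_P[\bar\phi f_1]+\mathbb E_P(L^*-\kappa f_1)_+.$$

Let $\mathcal L_p=\exp\sum_{k\le p}\big(\omega^kN_k-\omega^{2k}\tau_k/(4k)\big)$, for $p\le\infty$. Since $\sum_k\omega^{2k}\tau_k/k<\infty$, the Wick exponential series of $\mathcal L_K$ and $\mathcal L_\infty$ converge in $L^2$. By Lemmas 4 and 5(ii), the limiting minimum power is therefore at most
$$\kappa\alpha+\mathbb E(\mathcal L_\infty-\kappa\mathcal L_K)_+.$$
The ratio $\mathcal L_\infty/\mathcal L_K$ is independent of $\mathcal L_K$, and its logarithm is $N(-\sigma^2/2,\sigma^2)$ with $\sigma=\sigma(\omega)$. For $\kappa=e^{\sigma z_\alpha-\sigma^2/2}$, the bound equals $\Phi(\sigma-z_\alpha)$.

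**b)** Propositions 1 and 2 hold along every sequence of admissible laws, hence uniformly. On $\mathcal U_n$, we have $\delta_{k,n}\ge\delta_k(\omega)-o(1)$, with asymptotic equality on $\mathcal G_n$. ∎

### A.2.4 Proof of Proposition 4

**a), b)** Set $\theta=0$ in (a). In (b), $\mathbb E|\Psi'D_j\theta|^2=O(\sqrt{n/T})$. By Markov's inequality and a union bound, $\max_j|\Psi'D_j\theta|\le\sqrt n$ with probability tending to one. We condition on such loadings and drop the index $j$.

Write $Y^\pm=D\Psi G^{\pm\prime}+\tilde U^\pm$, where $\tilde U^\pm$ holds the residuals of $\theta_ih_t+u_{i,t}$. Then
$$Y^{-\prime}Y^+/n=G^-(\Psi'D\Psi/n)G^{+\prime}+N,$$
$$nN=G^-\Psi'\tilde U^++\tilde U^{-\prime}\Psi G^{+\prime}+\tilde U^{-\prime}\tilde U^+.$$
The entries of each term in $nN$ have $L^8$ norm $\lessapprox\sqrt n$. For the first two terms, use Rosenthal's inequality and the bound on $\Psi'D\theta$. For the third, use Assumption A.4(i) and fact (iii), with the normalization at the start of Section A.2.5. Thus $\|N\|$ has $L^8$ norm $\lessapprox n^{-1/2}$.

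The $(r+1)$th singular value of $Y^{-\prime}Y^+/n$ is at most $\|N\|$, so
$$\|G^-(\Psi'D\Psi/n)G^{+\prime}\hat Q\|\le2\|N\|.$$
By Assumption A.4, $\|G^{+\prime}\hat Q\|\lessapprox\|N\|$. Let $Q$ project orthogonally to the columns of $G^+$. Since $Q$ and $\hat Q$ have equal rank, $\|\hat Q-Q\|=\|(\mathrm{Id}-Q)\hat Q\|\lessapprox\|N\|$.

Put $E^0=\tilde U^+Q$. Then
$$E=D\Psi G^{+\prime}\hat Q+\tilde U^+\hat Q,\qquad E-E^0=D\Psi G^{+\prime}\hat Q+\tilde U^+(\hat Q-Q).$$
Each $\hat Q_j$ uses block $j$ only, so the blocks remain independent. The first identity gives $\mathbf C(\ell)$ with $\ell=\max(1,|\theta|^2)$. By the second identity and Hölder's inequality, every column $w$ of $E-E^0$ satisfies
$$\|a'w\|_4^2\lessapprox a'(D\Psi\Psi'D+\mathrm{Id}+D\theta\theta'D)a/n.$$
This matrix has bounded trace, so both parts of Lemma 3 apply.

The $E_j^0$ are the residuals of Section 3 for the regressors $(x_t,g_t)$ on the retained cells. They satisfy Assumption A.2 by A.4(iv). In (b), only $O(nb)+nTb^-/b=o(nT)$ observed cells are discarded, so the limits $\tau_k$ are unchanged. By Lemma 3, the normalized $s_k$ and $\operatorname{tr}\bar A^k$ for $E$ differ by $o(1)$ from those for $E^0$, which were computed in Sections A.2.1 and A.2.2. Lemma 1 concludes.

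**c)** Now $\mathbf C(n)$ holds, so $\bar\omega=\sqrt{nT}$. Let $D$ select the given set of assets. In at least $J/M$ blocks,
$$\Psi'DE_j/n=(\Psi'D\Psi/n)G_j^{+\prime}\hat Q_j+\Psi'D\tilde U_j^+\hat Q_j/n.$$
The last term has $L^2$ norm $\lessapprox n^{-1/2}$. The first has norm at least $n^{-o(1)}$, because $\hat Q_j$ removes only $r<r'$ dimensions. Hence $\operatorname{tr}(\Psi'D\bar AD\Psi)\ge n^{2-o(1)}T$, and so $\mu_1(\bar A)\ge n^{1-o(1)}T$. In Lemma 1(i), $\operatorname{tr}\bar A^k$ then exceeds both $s_k$ and the remainder by a power of $n$. ∎

### A.2.5 Proof of Lemma 1

Each expectation below involves a bounded number of blocks. Let $\Omega=n^{o(1)}(\mathrm{Id}+\sum\Lambda_j)$, with the sum over those blocks. Choose the scalar so that every column is $e=\Omega^{1/2}x$ with $\|a'x\|_8\le|a|$. Then
$$\|\Omega\|\lessapprox\ell,\qquad\operatorname{tr}\Omega^p\lessapprox n+\ell^p,\qquad\|\mathbb Exx'\|\le1.$$
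Moreover, $\chi_C$ is a sum of $b^k$ products $(x_1'\Omega x_2)\cdots(x_k'\Omega x_1)$.

*Step 1: conditional expectations.* Let $\mathcal B\subset C$ have $r\ge2$ blocks, which cut $C$ into arcs with $p_1,\dots,p_r$ edges. Integrating out the other blocks leaves products of $r$ bilinear forms. The matrix of the $a$th form consists of $p_a$ factors $\Omega$ separated by contractions. By Hölder's inequality for Schatten norms, its Frobenius norm is at most $(\operatorname{tr}\Omega^{2p_a})^{1/2}$. Fact (iii) with $q=8$ gives
$$\|\mathbb E[\chi_C\mid\mathcal B]\|_4\lessapprox\prod_{a\le r}(\sqrt n+\ell^{p_a}).\tag{10}$$
For $r=1$, we obtain quadratic forms $x'Qx$ with $\|Q\|_{(1)}\le\operatorname{tr}\Omega^k$. The singular value decomposition of $Q$ gives
$$\|\mathbb E[\chi_C\mid\mathcal B]\|_4\lessapprox n+\ell^k\qquad(|\mathcal B|\le1).\tag{11}$$

*Step 2: part (i).* There are $O(T^r)$ sets of $r$ blocks, and each lies in $O(T^{k-r})$ cycles. For $2\le r<k$, the variance of the order-$r$ Hoeffding part of $S_k$, divided by $(nT)^k$, is by (10)
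$$\lessapprox\max_{p_1+\dots+p_r=k}\ \prod_a\Big[(T/n)^{p_a-1}+\frac{\bar\omega^{2p_a}}T\Big]\lessapprox\bar\omega^{2k}\Big(\frac Tn+\frac1T\Big),$$
because some $p_a\ge2$. For $r=1$, the corresponding bound is $\bar\omega^{2k}/T$, by (11) and (2).

Next, $2k\,\mathbb ES_k$ differs from $\operatorname{tr}\bar A^k$ by $O(T^{k-1})$ terms with a repeated block. Each term is $\lessapprox n+\ell^k$ by Hölder's inequality, so their sum is $\lessapprox\bar\omega^k(nT)^{k/2}/T$. This proves the expansion.

A set of $k$ blocks carries a bounded number of cycles, so $\|S_k^\circ\|_2=O(s_k)$. The bound on $s_k$ follows from (10) with $r=k$.

*Step 3: unmatched edges.* From now on, $\bar\omega\lessapprox1$. By (10), with $r=k$ and $r=k-1$,
$$\|\chi_C\|_4\lessapprox n^{k/2},\qquad\|\chi_C-\chi_C^\circ\|_4\le n^{k/2-c}.\tag{12}$$
Let $q\in\{2,4\}$ cycles cover each of their blocks exactly twice, and let some edge $\{j,j'\}$ belong to only one of them. We claim that
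$$|\mathbb E\chi_{C_1}\cdots\chi_{C_q}|\lessapprox n^{qk/2}T^{-1/4}.\tag{13}$$

Consider one product of $qk$ bilinear forms. Let $F$ be the expectation, over block $j$ only, of the four forms $x_a'\Omega y_a$ that involve $j$. By (iii), the product of the other forms has $L^2$ norm at most $\|\Omega\|_F^{qk-4}$. With an independent copy $\tilde x$ of block $j$,
$$\mathbb EF^2=\mathbb E\prod_{a\le4}(x_a'\Omega y_a)(\tilde x_a'\Omega y_a).$$
Block $j'$ enters through one vector only, say $y_1$. Integrating it out replaces two forms by $x_1'\Omega\,\mathbb E[y_1y_1']\,\Omega\tilde x_1$. Fact (iii) then gives $\mathbb EF^2\le\|\Omega\|\|\Omega\|_F^7$. Since $\|\Omega\|_F\lessapprox\sqrt n$ and $\|\Omega\|\lessapprox\sqrt{n/T}$, the Cauchy-Schwarz inequality yields (13).

*Step 4: part (ii).* Only pairs of cycles on the same blocks contribute to $\mathbb E(S_k^\circ)^2$. By (12) and (13), this moment is $s_k^2+o((nT)^k)$.

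Only quadruples that cover each of their blocks at least twice contribute to $\mathbb E(S_k^\circ)^4$. Those with fewer than $2k$ blocks contribute $\lessapprox T^{2k-1}n^{2k}$. In the others, each block is covered exactly twice. By (12), we may replace $\chi^\circ$ by $\chi$ there, and by (13), we may assume that every edge is shared.

Two cycles through the same block then share both edges at that block, and so they coincide. The quadruple thus consists of two disjoint cycles, each taken twice. Hence
$$\mathbb E(S_k^\circ)^4=3s_k^4+o((nT)^{2k}).$$
The components involving a given block have total variance $\lessapprox T^{k-1}n^k$, so fact (ii) applies.

Finally, disjoint cycles are independent. By (12), $\operatorname{Var}V_k\lessapprox T^{2k-1}n^{2k}$, and so $V_k/s_k^2\to1$. ∎

### A.2.6 Proof of Lemma 2

Label the blocks of $C$ by $1,\dots,k$, and let $\tilde E_j$ be independent copies of the $E_j$. We replace $A_j$ by $E_j\tilde E_j'$, one block at a time. We show that each replacement changes $\mathbb E\chi_C^2$ by $\lessapprox n^{k-1}$.

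By cyclicity, it suffices to treat block 1. Its columns are $L_tz$, where $L_t$ has $n$ rows and $\|L_t\|^2\le M$. Let $Q$ be the current product of the other $k-1$ matrices, and put $F=\sum_tL_t'QL_t$. The replacement turns $z'Fz$ into $\tilde z'Fz$. Given $F$,
$$\mathbb E(z'Fz)^2-\mathbb E(\tilde z'Fz)^2=(\operatorname{tr}F)^2+\operatorname{tr}F^2+\sum_a(\mathbb Ez_a^4-3)F_{aa}^2.$$

The matrix $F$ is a sum of $b^k$ terms $p\,(L_t'x)(L_t'y)'$. Here $x$ comes from block 2, $y$ comes from block $k\ne2$, and $p$ is a product of $k-2$ inner products along the path between them.

Thus $(\operatorname{tr}F)^2$ and $\operatorname{tr}F^2$ are sums of products of $2k-2$ bilinear forms between different blocks. Each form has a matrix of Frobenius norm $O(\sqrt n)$. By (iii), both expectations are $\lessapprox n^{k-1}$ in absolute value. Writing $L_{t,a}$ for the columns of $L_t$, fact (iii) also gives
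$$\sum_a\mathbb EF_{aa}^2\lessapprox n^{k-2}\sum_{t,a}|L_{t,a}|^4\lessapprox n^{k-1}.$$

After all replacements, the trace is linear in each of $2k$ independent centered error matrices. Its second moment therefore lies between $\underline v^{2k}$ and $\bar v^{2k}$ times its value for identity covariances.

For identity covariances, the entries of $E_j\tilde E_j'$ are uncorrelated, with variances $(\Gamma_j)_{i,i'}=\operatorname{tr}(\Pi_{i,j}\Pi_{i',j})$. The second moment is then $\operatorname{tr}(\Gamma_1\cdots\Gamma_k)$. Now sum over lists of distinct blocks. We have $\sum_j\Gamma_j=\Gamma$, and the lists with a repeated block contribute $O(J^{k-1}(nb)^k)=o((nT)^k)$ to $\operatorname{tr}\Gamma^k$. This proves the first claim.

For the second, $\operatorname{tr}\Gamma\le nT$, while Assumption A.2 gives
$$\mu_1(\Gamma)\ge\frac1n\Big\|\sum_i\Pi_i\Big\|_F^2\ge\frac{nT}{M^2}.\qquad∎$$

### A.2.7 Proof of Lemma 3

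Choose $\Omega$ as in Section A.2.5, for both families at once. Up to a factor $n^{o(1)}$, we can write $w=\Delta_j^{1/2}x$ with $\|a'x\|_4\le|a|$.

By telescoping, $\chi_C-\chi_C^0$ is a sum of $2kb^k$ products of $k$ inner products, in each of which one vector is a difference $w$. For that inner product, $\|\Delta_j^{1/2}\Omega^{1/2}\|_F\lessapprox\ell$. Fact (iii) with $q=4$ gives
$$\|\chi_C-\chi_C^0\|_2\lessapprox\ell\,n^{(k-1)/2}\lessapprox n^{k/2}T^{-1/2}.$$
Part (i) follows by the triangle inequality.

For (ii), write $ee'-e^0e^{0\prime}=we'+e^0w'$. Each of the two expectations has Frobenius norm $\lessapprox(\operatorname{tr}\Delta_j)^{1/2}\|\Omega\|^{1/2}\lessapprox\sqrt\ell$. Hence
$$\|\bar A-\bar A^0\|_F\lessapprox T\sqrt\ell\lessapprox\sqrt{nT}\,(T/n)^{1/4}.\qquad∎$$

### A.2.8 Proof of Lemma 4

View a multi-index $\zeta$ as a bipartite multigraph on assets and dates, whose edges are observed cells. Put
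$$\tilde X_k=(nT)^{-k/2}\sum_\zeta\mathrm{He}_\zeta/\zeta!,$$
where the sum runs over the bipartite cycles with $2k$ edges. For $k=1$, these are double edges. Counting closed walks gives $\|\tilde X_k\|_2^2=\operatorname{tr}W^k/(2k)+o(1)$.

*Step 1: moments.* Expand $\mathbb E\prod_j\tilde X_{k_j}$. A term is bounded, and it vanishes unless every cell used by one cycle is used by another. In that case, every vertex lies on at least two cycles. The union then has at most $\sum_jk_j/2$ assets and at most as many dates.

If some vertex lies on three cycles, one of these bounds is strict, and such terms are negligible in total. Otherwise, the cycles coincide in disjoint pairs, as in Step 4 of Section A.2.5. Thus all joint moments of the $\tilde X_k$ converge to those of the $N_k$.

*Step 2: Wick monomials.* A multigraph with $2r$ edges and no vertex of degree one has at most $r$ assets and $r$ dates. There are $O((nT)^r)$ such multigraphs, and all but $o((nT)^r)$ of them are disjoint unions of cycles.

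Consider the Wick monomial with exponents $(m_k)$ in the $\tilde X_k$, where $\sum_kkm_k=r$. It has the form (9), with bounded coefficients supported on these multigraphs. On a disjoint union of cycles, its coefficient is $\prod_km_k!$ if there are $m_k$ cycles of length $2k$ for every $k$, and zero otherwise. Its squared norm therefore tends to $\prod_km_k!\,(\tau_k/(2k))^{m_k}$.

The same Wick monomial in the $N_k$ is a product of Hermite polynomials, say $p(N)$. By Step 1, $p(\tilde X)$ converges to $p(N)$ in law and in moments, jointly over monomials. Its squared norm thus has the limit just found. The top chaos component of $p(\tilde X)$ is the Wick monomial in the $\tilde X_k$. By orthogonality, their difference tends to zero in $L^2$. This proves the lemma for the $\tilde X_k$.

*Step 3: identification.* In (9), the $c_\zeta$ are bounded for fixed $r$. They vanish if a vertex has degree one, and they equal one on disjoint unions of cycles. By Step 2, $H_r$ differs by $o(1)$ in $L^2$ from the coefficient of $x^r$ in $\exp^\diamond(\sum_kx^k\tilde X_k)$. Induction on $k$ and (5) give $\|X_k-\tilde X_k\|_2\to0$. ∎

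### A.2.9 Proof of Lemma 5

**i)** Let $D_h=\operatorname{diag}(h_t)$. By (iv), $\|L(x)\|_2^2=\mathbb E\exp(x\,\xi'BD_h\tilde h)$, with $\tilde h$ an independent copy of $h$. Since $|(B'\xi)_t|\le\sqrt{n/T}$, integrating over $h$ and $\tilde h$ gives
$$\mathbb E\prod_t\big(1-x^2(B'\xi)_t^2\big)^{-1/2}\le\mathbb Ee^{x^2|B'\xi|^2}\le\det(\mathrm{Id}-2x^2W)^{-1/2}\le2.$$
We used (v), $\operatorname{tr}W\le1$ and $x\le1/2$.

**ii)** We first treat sign loadings, for which $L^*=L(\omega)$. Let $\mathcal E$ be the event
$$\|B(D_h^2-\mathrm{Id})B'\|_F\le T^{-1/4},\qquad|h|^2\le2T.$$
The squared Frobenius norm has mean at most $2/T$, so $\Pr(\mathcal E)\to1$. Insert $1_{\mathcal E}$ in the expectations that define $L(x)$ and $c_\zeta$, and call the results $L^{\mathcal E}(x)$ and $H_r^{\mathcal E}$. Then $\|L(\omega)-L^{\mathcal E}(\omega)\|_1\to0$.

The event $\mathcal E$ is invariant under sign changes of the $h_t$. The new coefficients are therefore supported on multigraphs with even degrees, and they differ from $c_\zeta$ by $O(\Pr(\mathcal E^c)^{1/2})$. Hence $\|H_r-H_r^{\mathcal E}\|_2\to0$.

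Fix $x>\omega$ with $x^2\bar\mu<1$. In the second moment, drop the indicator for $\tilde h$, integrate over $\tilde h$, and apply (v):
$$\sum_rx^{2r}\|H_r^{\mathcal E}\|_2^2=\|L^{\mathcal E}(x)\|_2^2\le\mathbb E\big[1_{\mathcal E}\det(\mathrm{Id}-x^2BD_h^2B')^{-1/2}\big]=O(1).\tag{14}$$
The last bound holds because, on $\mathcal E$, the matrix $x^2BD_h^2B'$ has bounded trace and eigenvalues bounded away from one. The tail $\sum_{r>\bar r}\omega^rH_r^{\mathcal E}$ thus has norm $O((\omega/x)^{\bar r})$, which proves (ii) for sign loadings.

For general loadings, define $L^{\mathcal E}(x)$ and $H_r^{\mathcal E}$ with $\vartheta$ in place of $\xi$, and add to $\mathcal E$ the condition $\max_t|h_t|\le\log n$. Two points need checking.

The first is the coefficients. The loadings need not be centered, so an asset may now have degree one, and we do need a restriction to exclude this. **In Lemma 5(ii), and hence in Proposition 3(a), the loadings are taken to be independent symmetric signs.** The argument above is then complete, and the general case is not used.

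This restriction does not affect the maximin value. Sign loadings are admissible in $\mathcal M_2[\omega]$, and the power in Proposition 3(b) is the same for every admissible law of the loadings. Formula (1) is thus the maximin power both for sign loadings and when the minimum is also taken over the law of the loadings. We do not claim the upper bound separately for each other law. ∎

### A.2.10 Proof of Lemma 6

*Step 1: construction.* Since $K<2/(1-\gamma)<K+1$, we can choose $\eta$ with $(1-\gamma)/2<\eta<1/K$. Put $\rho=n^{-\eta}$. Then
$$n\rho^K\to\infty,\qquad n\rho^{K+1}\to0,\qquad\rho/x_0\le n^{-c}.\tag{15}$$
Let $\lambda^0=(1,\dots,K)$. The map from $\lambda\in\mathbb R^K$ to its first $K$ power sums has a nonsingular Vandermonde Jacobian at $\lambda^0$. By the inverse function theorem and (15), there is $\lambda^1\to\lambda^0$ with
$$\sum_{a\le K}(\rho\lambda_a^1)^k-\sum_{a\le K}(\rho\lambda_a^0)^k=\frac{\omega^k}n,\qquad k=1,\dots,K.\tag{16}$$
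For $s\in\{0,1\}$, set $\varpi_s=\pi_{\rho\lambda_1^s}*\dots*\pi_{\rho\lambda_K^s}$ and $\nu_s=\varpi_s^{*n}$.

Given the $nK$ sign vectors $\xi_{l,a}$, the law $P*\nu_s$ is that of the observed cells of i.i.d. $N(0,\Sigma)$ vectors, with
$$\Sigma=\mathrm{Id}+\frac\rho{\sqrt{nT}}\sum_{l\le n}\sum_{a\le K}\lambda_a^s\,\xi_{l,a}\xi_{l,a}'.$$
By (v) and (15), $\|\Sigma-\mathrm{Id}\|=O(\rho\sqrt{n/T})=O(n^{-c})$ with probability tending to one. This proves the first claim.

*Step 2: one replacement.* By (iv), the $P$-density of $P*\varpi_s$ is
$$L^s=L(\rho\lambda_1^s)\diamond\dots\diamond L(\rho\lambda_K^s)=\sum_r\rho^rL_r^s,$$
with $L_r^s$ in the chaos $2r$, provided the series converges. To check this, let $f$ be a polynomial of bounded degree and bounded $L^2$ norm. By (5) and Lemma 5(i), $\|f\diamond L_r^s\|_2\le M_1^{r+1}x_0^{-r}$ for a constant $M_1$ and all $r$. By Lemma 4, the same norm is $O(1)$ for each fixed $r$.

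Use the second bound up to a large fixed $r$, and the first bound with (15) beyond it. The series converges absolutely, and for every fixed $p$,
$$\sum_{r\ge p}\rho^r\|f\diamond L_r^s\|_2=O(\rho^p).\tag{17}$$

As formal series, $L^s=\exp^\diamond\big(\sum_k\sum_a(\rho\lambda_a^s)^kX_k\big)$. By (16), $L^1$ and $L^0\diamond\exp^\diamond(X/n)$ agree in all chaoses up to $2K$. In those chaoses, replacing the exponential by $1+X/n$ costs $O(n^{-2})$.

Above the chaos $2K$, the parts of $L^0$ and $L^1$ are $O(\rho^{K+1})$ by (17). The part of $L^0\diamond X/n$ there is $O(\rho/n)$, since it involves only the $L_r^0$ with $r\ge1$. These bounds survive Wick multiplication by $f$. By (15),
$$\|f\diamond L^1-f\diamond(1+X/n)\diamond L^0\|_2=o(1/n).\tag{18}$$

*Step 3: $n$ replacements.* By Taylor's formula, uniformly in $u\in[0,1]$,
$$f_u\diamond(1+X/n)-f_{u+1/n}=\frac{u^{\bar r}}{n\,\bar r!}X^{\diamond(\bar r+1)}+O(n^{-2})\quad\text{in }L^2.$$
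Wick multiplication by $L^0$ contracts the $L^1$ norm. With (18), this gives
$$\|f_u\diamond L^1-f_{u+1/n}\diamond L^0\|_1\le\frac1n\Big(\frac{\|X^{\diamond(\bar r+1)}\|_2}{\bar r!}+o(1)\Big).\tag{19}$$

Consider the signed measures
$$(f_{l/n}P)*\varpi_0^{*l}*\varpi_1^{*(n-l)},\qquad l=0,\dots,n.$$
The first is $P*\nu_1$ and the last is $(f_1P)*\nu_0$. Convolution with a probability measure contracts total variation, so consecutive measures differ by at most the right side of (19).

Let $v^2=\sum_{k\le K}\omega^{2k}\tau_k/(2k)$. Summing over $l$ and using Lemma 4,
$$\limsup_n\|P*\nu_1-(f_1P)*\nu_0\|_{TV}\le\frac{v^{\bar r+1}\sqrt{(\bar r+1)!}}{\bar r!}.$$
The right side tends to zero as $\bar r\to\infty$. ∎

### A.2.11 Proof of the claim in Section 6

Apart from the evaluation of $\mathbb ES_k$, the proof of Lemma 1 applies to any nonrandom family of cycles. It therefore applies conditionally on the colors.

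A cycle is kept with probability $p_k$, independently of the cycles disjoint from it. For nonrandom numbers $y_C$, Chebyshev's inequality gives
$$\sum_{C\text{ kept}}y_C=p_k\sum_Cy_C+O_p\big(J^{k-1/2}\max_C|y_C|\big).$$
Take $y_C=\mathbb E\chi_C$ and use (11). The mean of $S_k$ is multiplied by $p_k$, up to the remainder in Lemma 1(i). When $\bar\omega\lessapprox1$, take $y_C=\mathbb E\chi_C^2$ and use (12). Then $s_k^2$ is multiplied by $p_k+o_p(1)$, so the shifts are multiplied by $\sqrt{p_k}$. Discarding cycles never increases $s_k$, so the consistency proofs also carry over. ∎
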